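# On the geometric accuracy of adversarial training in infinite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $\mathbb R^d$, adversarial classifiers with budget $\varepsilon$ are known to lie within $O(\sqrt{d\varepsilon})$ or $O(d\varepsilon)$ of the Bayes classifier, according to the regularity of the latter. We ask what the $d$ in these estimates measures, and whether the exponents survive when $d=\infty$. For data with log-Lipschitz densities relative to a log-concave measure on a separable Banach space, we identify the worst-case error up to universal constants. It solves $h^2=\varepsilon\,\mathfrak d(h)$, where $\mathfrak d(h)$ is the doubling dimension at scale $h$. If balls of radius $s$ have mass about $\exp(-s^{-a})$, the two rates become $\varepsilon^{1/(2+a)}$ and, for a $p$-smooth norm, $\varepsilon^{p/(p+a)}$. Gaussian examples show that the first is optimal, and so is the second for $1<p\le 2$. For Gaussian data we also find the order of $\log n$ at which the first rate is attained from $n$ samples. The main tool is a dimension-free mean value inequality, proved with a barrier in $\infty$-Wasserstein space.

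## 1. Introduction

In adversarial training, a classifier is charged for its worst mistake near each data point [16]. For binary labels and the $0$–$1$ loss, the problem is
$$\min_{A}\ \mathbb E_{(x,i)\sim\mu}\Big[\sup_{\tilde x\in B(x,\varepsilon)}|\chi_A(\tilde x)-i|\Big],$$
where $\mu$ is the data distribution and the ball is taken in the adversary's norm. This robustness can conflict with accuracy [24].

Morris, Murray and Stinson [20] recently measured the conflict geometrically. For non-degenerate data in $\mathbb R^d$, they proved that a minimizer $A_\varepsilon$ agrees with the Bayes classifier $A_0$ outside a layer around $\partial A_0$. The layer has width $O(\sqrt{d\varepsilon})$ in general and $O(d\varepsilon)$ when $\partial A_0$ is regular. The exponents do not involve $d$, but the bounds are empty once $d\ge 1/\varepsilon$. For curves, signals and images, $d$ is only the resolution at which an infinite-dimensional object was recorded. This leads to our question:

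$$\text{Which dimension does adversarial training see?}$$

We answer it for data whose class densities are log-Lipschitz relative to a log-concave measure $\mathfrak m$ on a separable Banach space. Up to universal constants, the worst-case width of the layer at $x$ is the solution $h$ of
$$h^2=\varepsilon\,\log_2\frac{\mathfrak m(B(x,2h))}{\mathfrak m(B(x,h))}.\tag{1.1}$$
For Lebesgue measure this is $h=\sqrt{d\varepsilon}$. In infinite dimensions the exponents change. If $-\log\mathfrak m(B(x,s))\lesssim s^{-a}$, we prove that
$$\text{geometric error}\ \lesssim\ \begin{cases}\varepsilon^{1/(2+a)}&\text{for any }\partial A_0\text{ and any norm},\\ \varepsilon^{p/(p+a)}&\text{for regular }\partial A_0\text{ and a $p$-smooth norm}.\end{cases}\tag{1.2}$$
For Brownian paths and a sup-norm adversary, the optimal rate for Lipschitz boundaries is $\varepsilon^{1/4}$. With an $L^2$-adversary, the error is of order $\varepsilon^{1/2}$ even when $A_0$ is the unit ball.

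Both the upper and the lower bounds follow from one inequality. When the class measure $\rho_0$ is itself log-concave, it says that every $x\in A_\varepsilon\cap\operatorname{spt}\rho_0$ and $r>0$ satisfy
$$\rho_0(B(x,r))\le\int_{A_\varepsilon\cap B(x,2r+2\varepsilon)}\Big(\frac{d\rho_1}{d\rho_0}\Big)^{1+\frac r{2\varepsilon}}\,d\rho_0 .\tag{1.3}$$
This is a dimension-free counterpart of the density estimate $|E\cap B(x,2r)|\ge|B(x,r)|$ at boundary points of perimeter minimizers [17, Theorem 16.14].

The link between adversarial training and nonlocal perimeters is due to Bungert, García Trillos and Murray [5], and Bungert and Stinson [6] identified the limiting perimeter. Morris and Murray [19] proved Hausdorff convergence at the rate $\varepsilon^{1/(d+2)}$, which [20] improved to the rates above. More recently, Zhang, Peng and Yang [26] obtained minimax rates for the adversarial excess risk on $[0,1]^d$. These convergence results are all finite-dimensional, and we know of no earlier geometric rate in infinite dimensions.

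Equation (1.1) has a familiar form. With $1/\varepsilon$ in place of the sample size, it parallels Le Cam's equation for rates of estimation [13] and the small ball equation for posterior contraction of van der Vaart and van Zanten [25]. From this point of view, $\sqrt{d\varepsilon}$ is the parametric rate.

**Outline of the strategy.** The barrier in [20] is a ball, used together with a homothety about its center. The dimension enters through the Jacobian. We instead use a ball in the space of probability measures with the $\infty$-Wasserstein metric, and replace the homothety by displacement interpolation. The argument uses two known tools: the transport duality for adversarial risk of Bhagoji, Cullina and Mittal [2] and Pydi and Jog [22], and McCann's displacement convexity [18]. Minimizing entropy over the barrier gives (1.3).

**Organization.** Section 2 states the results, and Section 3 explains the choice of barrier. Section 4 collects standard tools. Sections 5 and 6 treat the continuum and empirical problems, and Appendix A proves the interpolation inequality.

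**Notation.** Throughout, $X$ is a separable Banach space, balls are open, and $\operatorname{dist}$ is distance in the norm. We write $A^s=\{\operatorname{dist}(\cdot,A)<s\}$, $A^{-s}=X\setminus(A^c)^s$ and $\operatorname{sdist}(\cdot,A)=\operatorname{dist}(\cdot,A)-\operatorname{dist}(\cdot,A^c)$. For measures of equal mass, $W_\infty(m,m')$ is the least $r$ for which some coupling is concentrated on $\{\|y-y'\|\le r\}$. We put $H(m|\rho)=\int\log\frac{dm}{d\rho}\,dm$ and $\operatorname{Ent}(m)=H(m|\mathfrak m)$. Constants $C,c>0$ do not depend on $\varepsilon$ or $n$.

## 2. Main results

### 2.1. Convergence for the continuum problem

Let $\mu$ be a Borel probability measure on $X\times\{0,1\}$, and let $\rho_i=\mu(\cdot\times\{i\})$. We consider
$$\min_{A\subset X\text{ Borel}}\ \mathcal R_{\mu,\varepsilon}(A),\qquad \mathcal R_{\mu,\varepsilon}(A):=\rho_0(A^\varepsilon)+\rho_1((A^c)^\varepsilon).\tag{2.1}$$
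Minimizers exist by Proposition 4.1, and $A_\varepsilon$ denotes any one of them.

Fix a Borel probability measure $\mathfrak m$ on $X$ that is not a point mass and is *log-concave*. This means that $\mathfrak m((1-t)E+tF)\ge\mathfrak m(E)^{1-t}\mathfrak m(F)^t$ for compact $E,F$ and $t\in(0,1)$. Every Gaussian measure is log-concave [4].

**Definition 2.1 (Data and non-degeneracy).** We assume that $\rho_i=e^{-V_i}\mathfrak m$, where $V_0,V_1$ are $L$-Lipschitz and $L\ge1$. We put $g=V_1-V_0$, so that the Bayes classifier is $A_0=\{g<0\}$. The data are *non-degenerate* if, for some $\kappa\in(0,1]$,
$$|g|\ge\kappa\min\{\operatorname{dist}(\cdot,\partial A_0),1\}.$$

Our basic estimate does not need non-degeneracy.

**Theorem 2.2 (Mean value inequality).** *Let $x\in A_\varepsilon\cap\operatorname{spt}\mathfrak m$, $r>0$ and $N=1+\frac r{2\varepsilon}$. For every Borel set $E\subset B(x,r)$,*
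$$\mathfrak m(E)\le\int_{A_\varepsilon\cap E^{r+2\varepsilon}}\exp\Big(-N\big(g-2\varepsilon\operatorname{Lip}(V_0)\big)\Big)\,d\mathfrak m.\tag{2.2}$$

For $x\in\operatorname{spt}\mathfrak m$, define the *dimension at scale $h$* by
$$\mathfrak d(x,h)=\log_2\frac{\mathfrak m(B(x,2h))}{\mathfrak m(B(x,h))}.$$
The function $h\mapsto\log\mathfrak m(B(x,h))$ is concave, nondecreasing and nonconstant. Hence $\mathfrak d(x,h)/h$ is continuous, nonincreasing, and positive for small $h$. So (1.1) has a unique positive solution $h_\varepsilon(x)$, which tends to $0$ with $\varepsilon$.

**Theorem 2.3 (Worst-case error).** *Let $x\in\operatorname{spt}\mathfrak m$.*

1. *If the data are non-degenerate and $x\in A_\varepsilon\triangle A_0$, then*
$$\min\{\operatorname{dist}(x,\partial A_0),1\}\le\frac{20}\kappa\big(h_\varepsilon(x)+L\varepsilon\big).$$
2. *For all sufficiently small $\varepsilon$, we have $h_\varepsilon(x)\ge\sqrt{\varepsilon/2}$, and there are non-degenerate data with $L=\kappa=1$ such that $\operatorname{dist}(x,\partial A_0)=h_\varepsilon(x)/20$ and every minimizer misclassifies $x$.*

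To state uniform rates, we set
$$\operatorname{err}_K(A)=\sup_{x\in K\cap(A\triangle A_0)}\operatorname{dist}(x,\partial A_0),\qquad\varphi_x(s)=-\log\mathfrak m(B(x,s)).$$

**Definition 2.4 (Small ball exponent).** Let $a>0$. A set $K\subset X$ *has exponent $a$* if $\varphi_x(s)\le C_Ks^{-a}$ for all $x\in K$ and $s\in(0,1]$. A *Gaussian measure with exponent $a$* is a centered Gaussian measure of full support such that $c_1s^{-a}\le\varphi_0(s)\le c_2s^{-a}$ for $s\in(0,1]$.

For such a Gaussian measure, bounded subsets of the Cameron–Martin space have exponent $a$, as do suitable sets of measure arbitrarily close to $1$ (see Section 4). Wiener measure has exponent $2$, both in the sup norm and in $L^2[0,1]$ [14].

**Definition 2.5 (Smooth norms and regular sets).** For $p\in[1,2]$, the norm is *$p$-smooth* if $\|v+w\|+\|v-w\|\le2+C_X\|w\|^p$ whenever $\|v\|=1$.

The set $A_0$ is *regular along $K$* if there is $\zeta\in(0,1]$ with the following property. Each $x\in K$ with $0<\operatorname{dist}(x,\partial A_0)<\zeta$ has a unit vector $v_x$ such that
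$$\operatorname{dist}(x+2\zeta v_x,\partial A_0)=\operatorname{dist}(x,\partial A_0)+2\zeta .$$
We write $K_\zeta$ for the set of points $x+\zeta v_x$.

Every norm is $1$-smooth, Hilbert norms are $2$-smooth, and $\ell^p$ is $p$-smooth by Clarkson's inequality. In $\mathbb R^d$, the $\sigma$-regular sets of [20] are regular along compact sets, by [20, Proposition 5.6].

**Theorem 2.6 (Rates).** *Suppose that the data are non-degenerate and $K$ has exponent $a$. For all sufficiently small $\varepsilon$, the following hold.*

1. *(Low regularity.) $\operatorname{err}_K(A_\varepsilon)\le C\varepsilon^{1/(2+a)}$.*
2. *(High regularity.) If the norm is $p$-smooth, $A_0$ is regular along $K$, and $K_\zeta$ has exponent $a$, then $\operatorname{err}_K(A_\varepsilon)\le C\varepsilon^{p/(p+a)}$.*

*Both rates are attained by data that do not depend on $\varepsilon$. For every Gaussian measure with exponent $a$, the first is attained with $A_0$ an open convex cone. For every $a>0$ and $p\in(1,2]$, the second is attained for a Gaussian measure on $\ell^p$, with $A_0$ the unit ball.*

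**Remark 2.7 (Optimality).** In both examples, every minimizer misses a ball centered in $A_0\cap K$ whose radius has the stated order. The lower bounds therefore also hold for the local Hausdorff distance used in [20]. Letting $p\downarrow1$ shows that no exponent larger than $1/(1+a)$ is valid in (2) for all norms. We do not claim that a single norm attains this endpoint.

**Remark 2.8 (Dependence on dimension).** The constants in the upper bounds depend only on $a,L,\kappa,p,C_X,\zeta$ and the constants in Definition 2.4. For example, for Brownian motion observed at $d$ times and an $\ell^\infty$-adversary, (1) gives $C\varepsilon^{1/4}$ uniformly in $d$.

For the uniform measure on a convex body, $\mathfrak d\le d$, and Theorem 2.3 gives back $\sqrt{d\varepsilon}$. In fixed dimension, our proof of (2) loses a factor $\log(1/\varepsilon)$ against the $O(d\varepsilon)$ bound of [20].

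### 2.2. Convergence for the empirical problem

Let $\nu$ be the empirical measure of $n$ independent samples $(x_j,i_j)$ from $\mu$, and let $\nu_i=\nu(\cdot\times\{i\})$. Let $\mathcal A_\varepsilon$ minimize $\mathcal R_{\nu,\varepsilon}$ over Borel subsets of $X$. Unlike [20], we do not restrict classifiers to subsets of the sample.

**Theorem 2.9.** *Let $\mathfrak m$ be a Gaussian measure with exponent $a$, let the data be non-degenerate, and let $K$ have exponent $a$. There are $C,c>0$ with the following properties.*

1. *If $\varepsilon\le c$ and $\log n\ge C\varepsilon^{-a}$, then with probability at least $1-n^{-1/4}$ every minimizer satisfies $\operatorname{err}_K(\mathcal A_\varepsilon)\le C\varepsilon^{1/(2+a)}$.*
2. *Suppose that $K$ is Borel and $\mathfrak m(K\setminus\partial A_0)>0$. If $n\to\infty$ and $\log n\le c\varepsilon^{-a}$, then with probability tending to $1$ every minimizer satisfies $\operatorname{err}_K(\mathcal A_\varepsilon)\ge c$.*

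## 3. Heuristic argument: The choice of barrier

This section is motivation only. Minimality allows two moves on mass placed in $S=A_\varepsilon^{-\varepsilon}$. We may displace the mass by less than $2\varepsilon$ in any way we like. An optimal attack then returns it to $S$, displacing it by at most $2\varepsilon$ and dividing its density by $e^g$. Where $g>0$, the mass cannot remain in a ball forever unless our own move compresses it at the same rate.

The argument of [20] can be read as choosing the homothety toward the center of $B(x,r)$ as our move. This cancels the displacement of the attack exactly, and it compresses by about $e^{2\varepsilon d/r}$. With $g\approx r$, one finds $r^2\lesssim d\varepsilon$.

In infinite dimensions, a homothety sends a Gaussian measure to a singular one. Log-concavity lets us move toward a set such as $B(x,r/2)$ at finite cost. However, a step of length $2\varepsilon$ then no longer brings the mass $2\varepsilon$ closer to $x$, and the mass can escape.

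The remedy is to give each particle its own target and to record only the distance to that target. The cancellation is exact again, as in the strategy of pulling toward a point in tug-of-war games [21]. The resulting barrier is a $W_\infty$-ball around the distribution of the targets.

## 4. Preliminaries

Taking midpoints shows that
$$(A^{-\varepsilon})^{2\varepsilon}\subset A^\varepsilon\qquad\text{for every }A\subset X.\tag{4.1}$$

**Proposition 4.1.** *Problem (2.1) has a minimizer for every $\mu$.*

*Proof.* Consider $J(S,U)=\rho_0(U)+\rho_1(S^c)$ on Borel pairs with $S^{2\varepsilon}\subset U$. We have $\mathcal R_{\mu,\varepsilon}(A)=J(A^{-\varepsilon},A^\varepsilon)$ and $\mathcal R_{\mu,\varepsilon}(S^\varepsilon)\le J(S,U)$. So it suffices to minimize $J$.

These pairs are closed under countable componentwise unions and intersections, and $J(P\cap P')+J(P\cup P')=J(P)+J(P')$. Hence $J-\inf J$ is subadditive under intersections. If $J(P_k)\le\inf J+2^{-k}$, then $\bigcup_l\bigcap_{k\ge l}P_k$ is a minimizer. ∎

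**Proposition 4.2 (Strassen; see [8, Theorem 11.6.2]).** *Let $\alpha,\beta$ be finite Borel measures on $X$ with $\alpha(E)\le\beta(E^\delta)+\tau$ for all Borel $E$. Then there is a measure on $\{\|y-y'\|\le\delta\}$ of mass at least $\alpha(X)-\tau$ whose marginals are bounded by $\alpha$ and $\beta$.*

This follows from the usual statement for probability measures by placing the difference of the masses at an extra, distant point.

We call a finite measure *admissible* if it has bounded support and bounded density with respect to $\mathfrak m$. The following form of displacement convexity is proved in Appendix A.

**Proposition 4.3.** *Let $m_0,m_1$ be admissible probability measures with $m_i\le M_i\mathfrak m$ and $W_\infty(m_0,m_1)\le r$. For each $t\in(0,1)$ there is a probability measure $m_t$ such that*
$$W_\infty(m_0,m_t)\le tr,\qquad W_\infty(m_t,m_1)\le(1-t)r,\qquad m_t\le M_0^{1-t}M_1^t\,\mathfrak m,\tag{4.2}$$
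$$\operatorname{Ent}(m_t)\le(1-t)\operatorname{Ent}(m_0)+t\operatorname{Ent}(m_1).\tag{4.3}$$

By homogeneity, (4.2) also applies to admissible measures of any common mass.

For a centered Gaussian measure $\mathfrak m$ we use three standard facts [3]. Here $|\cdot|_{\mathbb H}$ is the Cameron–Martin norm, $\mathbb H_1$ is its unit ball, and $\Phi$ is the normal distribution function. First, $e^{\lambda\|\cdot\|}$ is integrable for every $\lambda$ (Fernique). Second, by Anderson's inequality and the Cameron–Martin formula,
$$\varphi_0(s)\le\varphi_x(s)\le\varphi_0(s)+\tfrac12|x|_{\mathbb H}^2.\tag{4.4}$$
Third, by Gaussian isoperimetry,
$$\mathfrak m(B(0,s)+M\mathbb H_1)\ge\Phi\big(\Phi^{-1}(e^{-\varphi_0(s)})+M\big).\tag{4.5}$$
These give the following covering statement, by an argument from [12, 25].

**Lemma 4.4.** *Let $\mathfrak m$ be a Gaussian measure with exponent $a$, and let $\Lambda>0$. For $\eta\in(0,1]$ there is a Borel partition $Q_0,\dots,Q_J$ of $X$ with*
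$$\mathfrak m(Q_0)\le e^{-\Lambda\eta^{-a}},\qquad\operatorname{diam}Q_j<\eta\ \ (j\ge1),\qquad J\le e^{C_\Lambda\eta^{-a}}.$$

*Proof.* Let $s=\eta/8$ and $M=C\eta^{-a/2}$. For large $C$, (4.5) shows that the complement $Q_0$ of $B(0,s)+M\mathbb H_1$ has the required measure. By (4.4), a $2s$-separated subset of $M\mathbb H_1$ has at most $e^{\varphi_0(s)+M^2/2}$ points. The balls of radius $3s$ around a maximal such subset cover $X\setminus Q_0$. ∎

Taking $\Lambda=1$ and discarding the cells of small measure gives $\mathfrak m\{x:\varphi_x(\eta)>C\eta^{-a}\}\le2e^{-\eta^{-a}}$. Summing over small dyadic $\eta$ produces sets with exponent $a$ and measure arbitrarily close to $1$.

## 5. The continuum problem

The set $A_\varepsilon^c$ is a minimizer for the problem with the labels interchanged. In proving upper bounds, we may therefore restrict attention to points of $A_\varepsilon\setminus A_0$.

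### 5.1. Energetic competitor

Our competitor is that of [20, Lemma 5.1], with an arbitrary set in place of a ball. It yields the marriage condition behind the duality in [2, 22].

**Lemma 5.1 (Basic competitor).** *Let $A$ minimize (2.1) for an arbitrary $\mu$, and let $S=A^{-\varepsilon}$. Then*
$$\rho_0(E)\le\rho_1(S\cap E^{2\varepsilon})\qquad\text{for all Borel }E\subset A^\varepsilon.$$

*Proof.* The set $\mathbb A=A\setminus E^\varepsilon$ satisfies $\mathbb A^\varepsilon\subset A^\varepsilon\setminus E$ and $(\mathbb A^c)^\varepsilon\subset(A^c)^\varepsilon\cup E^{2\varepsilon}$. Hence
$$0\le\mathcal R_{\mu,\varepsilon}(\mathbb A)-\mathcal R_{\mu,\varepsilon}(A)\le\rho_1(S\cap E^{2\varepsilon})-\rho_0(E).\qquad∎$$

**Lemma 5.2 (Attack).** *In the setting of Definition 2.1, let $m$ be an admissible probability measure on $A_\varepsilon^\varepsilon$. There is an admissible probability measure $m'$ on $S=A_\varepsilon^{-\varepsilon}$ with*
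$$W_\infty(m,m')\le2\varepsilon\qquad\text{and}\qquad H(m'|\rho_1)\le H(m|\rho_0).$$

*Proof.* By Lemma 5.1 and Proposition 4.2 with $\tau=0$, there is a measure $\pi$ on $\{\|y-y'\|\le2\varepsilon\}$ with first marginal $\rho_0|_{A_\varepsilon^\varepsilon}$ and second marginal $\pi_2\le\rho_1|_S$. The density $u=dm/d\rho_0$ is bounded. Let $m'$ be the second marginal of $u(y)\,\pi(dy,dy')$.

Then $W_\infty(m,m')\le2\varepsilon$ and $m'\le\|u\|_\infty\rho_1|_S$, so $m'$ is admissible. Relative entropy decreases under projection, and therefore
$$H(m'|\rho_1)\le H(m'|\pi_2)\le H(u\pi|\pi)=H(m|\rho_0).\qquad∎$$

**Proof of Theorem 2.2.** By inner regularity, we may assume that $E$ is compact and $\mathfrak m(E)>0$. Put
$$R=r+2\varepsilon,\qquad t=\frac{2\varepsilon}R=\frac1N,\qquad m_*=\frac{\mathfrak m|_E}{\mathfrak m(E)},\qquad S=A_\varepsilon^{-\varepsilon}.$$

*Step 1 (The barrier).* Let $\mathcal M$ be the set of admissible probability measures $m$ on $S$ with $W_\infty(m,m_*)<R$.

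This set is nonempty. Indeed, for small $\delta\in(0,\varepsilon)$, the normalized restriction of $\mathfrak m$ to $B(x,\delta)\subset A_\varepsilon^\varepsilon$ is at $W_\infty$-distance less than $r$ from $m_*$. Lemma 5.2 sends it into $\mathcal M$. Since $H(\cdot|\rho_1)\ge-\log\rho_1(X)$, the infimum $F$ of $H(\cdot|\rho_1)$ over $\mathcal M$ is finite.

*Step 2 (The barrier is preserved).* Given $\delta>0$, choose $m\in\mathcal M$ with $H(m|\rho_1)\le F+\delta$. Let $m_t$ be the interpolant between $m$ and $m_*$ from Proposition 4.3. Then
$$W_\infty(m,m_t)<2\varepsilon\qquad\text{and}\qquad W_\infty(m_t,m_*)<R-2\varepsilon.$$
By the first inequality and (4.1), $m_t$ is concentrated on $A_\varepsilon^\varepsilon$. By the second, the measure $m'$ obtained from $m_t$ through Lemma 5.2 belongs to $\mathcal M$.

*Step 3 (Comparison of entropies).* Since $H(\cdot|\rho_i)=\operatorname{Ent}+\int V_i$, we have
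$$\begin{aligned}\operatorname{Ent}(m)+\int V_1\,dm-\delta&\le H(m'|\rho_1)\le\operatorname{Ent}(m_t)+\int V_0\,dm_t\\&\le(1-t)\operatorname{Ent}(m)+t\operatorname{Ent}(m_*)+\int V_0\,dm+2\varepsilon\operatorname{Lip}(V_0).\end{aligned}$$
Write $\tilde g=g-2\varepsilon\operatorname{Lip}(V_0)$. Rearranging and multiplying by $N$ gives
$$\operatorname{Ent}(m)+N\int\tilde g\,dm\le-\log\mathfrak m(E)+N\delta .$$
The measure $m$ is concentrated on $S\cap E^R$. By Jensen's inequality, the left side is at least $-\log\int_{S\cap E^R}e^{-N\tilde g}\,d\mathfrak m$. Since $S\subset A_\varepsilon$, letting $\delta\to0$ proves (2.2). ∎

### 5.2. Convergence in the low regularity setting

For the lower bounds we use the *model data* of an open convex set $\Omega$: we take $g=\operatorname{sdist}(\cdot,\Omega)$, and $V_0$ is the constant that makes $\mu$ a probability measure. These data exist if $\Omega$ is bounded or $\mathfrak m$ is Gaussian. They satisfy $A_0=\Omega$, $L=\kappa=1$ and $\operatorname{Lip}(V_0)=0$.

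**Proof of Theorem 2.3.** Write $B_s=B(x,s)$ and $h=h_\varepsilon(x)$.

*Step 1 (Upper bound).* Let $x\in A_\varepsilon\setminus A_0$ and $r=\frac15\min\{\operatorname{dist}(x,\partial A_0),1\}$. We may assume $r\ge4L\varepsilon/\kappa$. On $B_{3r}$ we have $g\ge2\kappa r$, so $g-2L\varepsilon\ge\frac32\kappa r$. Theorem 2.2 with $E=B_r$ and the concavity of $s\mapsto\log\mathfrak m(B_s)$ give
$$\frac{3\kappa r^2}{4\varepsilon}\le\log\frac{\mathfrak m(B_{3r})}{\mathfrak m(B_r)}\le(2\log2)\,\mathfrak d(x,r).$$
Thus $\kappa r^2\le2\varepsilon\,\mathfrak d(x,r)$. If $r\ge h$, then $\mathfrak d(x,r)/r\le\mathfrak d(x,h)/h=h/\varepsilon$. In all cases $r\le2h/\kappa$, which proves (1).

*Step 2 (The dimension is at least $1/2$).* The dilation inequality of Lovász–Simonovits and Guédon [15, 10] states that $1-\lambda(2Q)\le(1-\lambda(Q))^{3/2}$ for a log-concave probability measure $\lambda$ and a symmetric convex set $Q$ in $\mathbb R^k$. It passes to the balls $B_s$ through the projections $P_k$ of Appendix A.

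Some one-dimensional image of $\mathfrak m$ has a density, so $\mathfrak m$ has no atoms. It follows that $\liminf_{s\to0}\mathfrak d(x,s)\ge\log_2\frac32>\frac12$. For small $\varepsilon$ we therefore have
$$\mathfrak d:=\mathfrak d(x,h)=h^2/\varepsilon\ge\tfrac12\qquad\text{and}\qquad h\ge\varepsilon.$$

*Step 3 (Lower bound).* Take the model data of $B_{h/20}$, and suppose $x\in A_\varepsilon$. Apply Theorem 2.2 with $r=10h$ and $E=B_r$. Here $5h/\varepsilon\le N\le6h/\varepsilon$, so
$$\mathfrak m(B_r)\le e^{0.3\mathfrak d}\int_{B_{3r}}e^{-5h\|y-x\|/\varepsilon}\,d\mathfrak m(y).$$
We have $\mathfrak m(B_h)\le2^{-\mathfrak d}\mathfrak m(B_r)$, and concavity gives $\mathfrak m(B_{3r})\le2^{20\mathfrak d}\mathfrak m(B_r)$. Splitting the integral at radii $h$ and $r$, we obtain
$$1\le e^{0.3\mathfrak d}\big(2^{-\mathfrak d}+e^{-5\mathfrak d}+2^{20\mathfrak d}e^{-50\mathfrak d}\big).$$
The right side decreases in $\mathfrak d$ and is less than $0.93$ at $\mathfrak d=\frac12$. This contradiction proves (2). ∎

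**Proof of Theorem 2.6(1).** For $x\in K$ and $h\le1$ we have $\mathfrak d(x,h)\le2C_Kh^{-a}$. Hence $h_\varepsilon(x)\le(2C_K\varepsilon)^{1/(2+a)}$ for small $\varepsilon$, and Theorem 2.3(1) applies. ∎

**Example 5.3 (The first rate is attained).** Let $\mathfrak m$ be a Gaussian measure with exponent $a$, and let $v$ be a Cameron–Martin vector with $\|v\|=1$. Choose $b\in(0,1)$ with $c_1(2b)^{-a}\ge3c_2$, and put $\theta=b/192$. Take the model data of the cone
$$A_0=\bigcup_{\lambda>0}B(\lambda v,\theta\lambda).$$
The segment $K=[0,1]v$ has exponent $a$ by (4.4).

Let $w(y)=\operatorname{dist}(y,\mathbb Rv)$. We claim that
$$g(y)\ge\tfrac12w(y)-4\theta\|y\|.\tag{5.1}$$
The function $w-2\theta\|\cdot\|$ is $2$-Lipschitz and nonpositive on $A_0$, which gives (5.1) outside $A_0$. If $y\in A_0$ and $\delta=-g(y)$, then $\delta\le\|y\|$ because $0\notin A_0$. The supremum of $w$ over $B(y,\delta)\subset A_0$ is $w(y)+\delta$. Hence $w(y)+\delta\le4\theta\|y\|$, and (5.1) follows in this case too.

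Define $h$ by $bh^2/(2\varepsilon)=3c_2h^{-a}$, so that $h=c\,\varepsilon^{1/(2+a)}$. Suppose $x\in A_\varepsilon\cap B(0,h)$, with $\varepsilon$ small. Apply Theorem 2.2 with $E=B(0,h)$ and $r=2h$. Then $E^{r+2\varepsilon}\subset B(0,4h)$ and $h/\varepsilon\le N\le2h/\varepsilon$.

The set $B(0,4h)\cap\{w<bh\}$ is covered by $C/b$ balls of radius $2bh$. By (4.4) and (5.1),
$$e^{-c_2h^{-a}}\le e^{32\theta h^2/\varepsilon}\Big(\frac Cb\,e^{-\varphi_0(2bh)}+e^{-bh^2/(2\varepsilon)}\Big)\le\Big(\frac Cb+1\Big)e^{-2c_2h^{-a}}.$$
This is false for small $\varepsilon$, so $A_\varepsilon\cap B(0,h)=\emptyset$. In particular, the point $hv/2\in K$ is misclassified, and $\operatorname{err}_K(A_\varepsilon)\ge\theta h/2$.

**Example 5.4 (A small ball bound alone does not suffice).** We drop log-concavity in this example only. In the Euclidean plane, let $I_j=[-2,1]\times\{2^{-j}\}$ and $\varepsilon_j=2^{-j-3}$ for $j\ge1$. Let $\mathfrak m$ give $I_j$ mass $2^{-j}$, with density proportional to $e^{-2y_1/\varepsilon_j}$. Take $V_0$ constant and $g(y)=y_1$.

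The set $K=\{(\frac12,2^{-j}):j\ge1\}$ has exponent $1$. Indeed, a ball of radius $s\le1$ centered in $K$ contains a piece of length $s/2$ of some $I_l$ with $2^{-l}\ge s/4$.

For $\varepsilon=\varepsilon_j$, put $T=I_j\cap(A_\varepsilon^c)^{-\varepsilon}$ and $E=I_j\cap(A_\varepsilon^c)^\varepsilon$. The other segments are at distance at least $4\varepsilon$ from $I_j$, so Lemma 5.1 with the labels interchanged gives $\rho_1(E)\le\rho_0(T)$.

Split $T$ into $T_-=T\cap\{y_1\le-1\}$ and $T_+=T\setminus T_-$. By (4.1), $E$ contains both $T_-$ and $T_+-(\varepsilon,0)$. Comparing densities gives $\rho_1(E)\ge e\rho_0(T_\pm)$. Thus $2\rho_1(E)\ge e\rho_1(E)$, and the relatively open set $E$ is empty. Hence $I_j\subset A_{\varepsilon_j}$, and $\operatorname{err}_K(A_{\varepsilon_j})=\frac12$ for every $j$.

### 5.3. Convergence in the high regularity setting

As in [20], regularity allows a barrier whose radius does not shrink with $\varepsilon$. Its center is now a set, and the smoothness of the norm determines how wide this set can be.

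**Proof of Theorem 2.6(2).** Let $x\in K\cap A_\varepsilon\setminus A_0$ and $\delta=\frac18\operatorname{dist}(x,\partial A_0)$. By part (1), $8\delta<\zeta$ for small $\varepsilon$. We may assume $\delta\ge L\varepsilon/\kappa$. Put $x_*=x+\zeta v_x$ and $x_{**}=x+2\zeta v_x$. The ball $B(x_{**},2\zeta+8\delta)$ contains $x$ and misses $\partial A_0$. Therefore
$$g\ge4\kappa\delta\qquad\text{on }B(x_{**},2\zeta+4\delta).\tag{5.2}$$

Let $s=c\,\delta^{1/p}$, with $c$ small enough that $s\le\zeta/2$ and $C_X\zeta^{1-p}s^p\le\delta$. By $p$-smoothness,
$$\|z-x\|+\|z-x_{**}\|\le2\zeta+\delta\qquad\text{for }z\in B(x_*,s).$$
On this ball, $\|z-x\|$ takes values in $(\zeta-s,\zeta+s)$. By the pigeonhole principle, there is $r\ge\zeta/2$ such that
$$E=\{z\in B(x_*,s):r-\delta\le\|z-x\|<r\}$$
satisfies $\mathfrak m(E)\ge\frac\delta2\,\mathfrak m(B(x_*,s))$.

For $z\in E$ we have $\|z-x_{**}\|\le2\zeta+2\delta-r$. Hence $E^{r+2\varepsilon}$ lies in the ball in (5.2), where $g-2L\varepsilon\ge2\kappa\delta$. Theorem 2.2 now gives
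$$\frac{\zeta\kappa\delta}{2\varepsilon}\le-\log\mathfrak m(E)\le\varphi_{x_*}(s)+\log\frac2\delta\le C\delta^{-a/p}.$$
Thus $\delta\le C\varepsilon^{p/(p+a)}$. ∎

**Example 5.5 (The second rate is attained).** Let $p\in(1,2]$, and let $\gamma$ be a Gaussian measure with exponent $a$ on a space $Z$. Write $\varphi(s)=-\log\gamma(B_Z(0,s))$. Equip $X=\mathbb R\times Z$ with the norm $(|u|^p+\|z\|^p)^{1/p}$. Let $\mathfrak m$ be the product of a non-degenerate centered Gaussian measure on $\mathbb R$ with $\gamma$.

Take the model data of the unit ball, and put $e_0=(1,0)$ and $K=[\frac12,\frac32]e_0$. Then $A_0$ is regular along $K$ with $\zeta=\frac14$ and $v_x=\pm e_0$. Both $K$ and $K_\zeta$ have exponent $a$.

Choose $b\in(0,1)$ with $c_1b^{-a}\ge3c_2$, and then $R\ge1$ with $R^{p-1}\ge90b^{-p}$. Define $s$ and $h$ by
$$\frac{R(bs)^p}{6\varepsilon}=3c_2s^{-a},\qquad h=\frac{s^p}{R^{p-1}}.$$
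Then $h=c\,\varepsilon^{p/(p+a)}$, which exceeds $\varepsilon$ for small $\varepsilon$, and $5Rh/\varepsilon\le c_2s^{-a}$.

Suppose $x\in A_\varepsilon\cap B(e_0,h)$. The set
$$E=(1+R,\,1+R+h)\times B_Z(0,s)$$
lies in $B(x,r)$ with $r=R+3h$, and $R/(2\varepsilon)\le N\le R/\varepsilon$ for small $\varepsilon$. Every $(u,z)\in E^{r+2\varepsilon}$ has $u>1-5h$, so
$$g(u,z)\ge(1+\|z\|^p)^{1/p}-1-5h\ge\tfrac13\min\{\|z\|^p,1\}-5h.$$
Splitting the integral in (2.2) at $\|z\|=bs$, we obtain
$$ch\,e^{-c_2s^{-a}}\le e^{5Rh/\varepsilon}\Big(e^{-\varphi(bs)}+e^{-R(bs)^p/(6\varepsilon)}\Big)\le2e^{-2c_2s^{-a}}.$$
This is false for small $\varepsilon$. Hence $A_\varepsilon\cap B(e_0,h)=\emptyset$, and $\operatorname{err}_K(A_\varepsilon)\ge h/2$.

To obtain $X=\ell^p$, take $Z=\ell^p$, and let $\gamma$ be the law of $z_j=j^{-1/p-1/a}G_j$ with independent standard normal $G_j$. We check that $\gamma$ has exponent $a$.

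- Let $k=\lfloor cs^{-a}\rfloor$ with $c$ small. If $\|z\|<s$, then $|G_j|\le\frac1{16}$ for at least half of the indices $j\le k$. This has probability at most $2^{-k}$.
- Let $k=\lceil Cs^{-a}\rceil$ with $C$ large. The event $\max_{j\le k}|z_j|\le k^{-1/p-1/a}$ has probability at least $e^{-C'k}$. Independently, $\sum_{j>k}|z_j|^p\le C'k^{-p/a}$ with probability at least $\frac12$. Together these events imply $\|z\|<s$.

For $p=2$, the Karhunen–Loève expansion shows that the example also covers Wiener measure on $L^2[0,1]$. This completes the proof of Theorem 2.6.

## 6. The empirical problem

For empirical minimizers, the barrier is no longer preserved exactly. Each round increases its radius slightly and loses a little mass. We therefore run finitely many rounds at each scale, and use the density bound in (4.2) in place of entropy.

### 6.1. Probabilistic setting

Fix $\vartheta\in(0,\frac13]$ with $e^{-1/(30\vartheta)}\le\frac12\,4^{-a}$, and put
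$$C_1=2\cdot8^a(C_K+1),\qquad\eta=\vartheta\varepsilon,\qquad\tau=e^{-2C_1\varepsilon^{-a}}.$$
By Fernique's theorem and Cauchy–Schwarz,
$$\rho_i(F)\le C\,\mathfrak m(F)^{1/2}\qquad\text{for all Borel }F.\tag{6.1}$$
Lemma 4.4 therefore gives a partition with $\rho_i(Q_0)\le\tau/2$, $\operatorname{diam}Q_j<\eta$ for $j\ge1$, and $J\le e^{C\varepsilon^{-a}}$.

The sum $\Delta=\sum_{i,j}|\nu_i(Q_j)-\rho_i(Q_j)|$ has expectation at most $\sqrt{2(J+1)/n}$. If $\log n\ge C\varepsilon^{-a}$ with $C$ large, Markov's inequality gives $\Delta\le\tau/2$ with probability at least $1-n^{-1/4}$. On this event, summing over the cells that meet $F$ gives
$$\rho_0(F)\le\nu_0(F^\eta)+\tau,\qquad\nu_1(F)\le\rho_1(F^\eta)+\tau\qquad\text{for all Borel }F.\tag{6.2}$$
We work on this event until the end of the proof of Theorem 2.9(1).

### 6.2. Empirical energetic competitor

Let $x\in K\cap\mathcal A_\varepsilon\setminus A_0$ and $D=\min\{\operatorname{dist}(x,\partial A_0),1\}$. We may assume $D\ge64L\varepsilon/\kappa$. Put
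$$q=\kappa D/4,\qquad\Sigma=(\mathcal A_\varepsilon^{-\varepsilon})^\eta,\qquad U=(\mathcal A_\varepsilon^\varepsilon)^{-\eta}.$$
The set $U$ contains $B(x,\varepsilon/2)$. By (4.1), it also contains $\Sigma^{2\varepsilon-2\eta}$.

**Lemma 6.1 (Empirical attack).** *Let $m\le M\mathfrak m$ be concentrated on $U\cap B(x,D/4)$. There are a measure $\tilde m\le m$ and a measure $m'$ on $\Sigma$ such that*
$$(m-\tilde m)(X)\le CM\tau,\qquad W_\infty(\tilde m,m')\le2\varepsilon+2\eta,\qquad m'\le e^{-q}M\mathfrak m.$$

*Proof.* For Borel $E\subset U$, (6.2) and Lemma 5.1 applied to $\nu$ give
$$\rho_0(E)\le\nu_0(E^\eta)+\tau\le\nu_1(\mathcal A_\varepsilon^{-\varepsilon}\cap E^{2\varepsilon+\eta})+\tau\le\rho_1(\Sigma\cap E^{2\varepsilon+2\eta})+2\tau.$$
Let $\pi$ be the measure from Proposition 4.2 for $\rho_0|_U$ and $\rho_1|_\Sigma$. Let $u=dm/d\rho_0\le Me^{V_0}$, and let $\tilde m,m'$ be the marginals of $u(y)\,\pi(dy,dy')$.

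A set with exponent $a$ is bounded, so $u\le CM$. This gives the first estimate, and the second holds by construction. Since $2\varepsilon+2\eta\le3\varepsilon$, the measure $m'$ is concentrated on $B(x,D/2)$, and
$$m'\le Me^{V_0+3L\varepsilon}\rho_1=Me^{-g+3L\varepsilon}\mathfrak m.$$
On that ball, $g-3L\varepsilon\ge\kappa D/2-3L\varepsilon\ge q$. ∎

### 6.3. Convergence

Define $\Theta(s)=-\log\mathfrak m(\Sigma\cap B(x,s))\ge0$.

**Proposition 6.2.** *Let $\varepsilon$ be sufficiently small. If $4\varepsilon\le s\le D/16$ and $\Theta(s)\le C_1s^{-a}$, then*
$$\Theta(4s)\le C_1(4s)^{-a}-\frac{qs}{2\varepsilon}.$$

*Proof.* Put $k_*=\lfloor s/(5\eta)\rfloor\ge s/(10\eta)$. For $0\le k\le k_*$, define
$$r_k=2s+5k\eta\le3s,\qquad t_k=\frac{2\varepsilon-3\eta}{r_k}\in\Big[\frac\varepsilon{3s},\frac\varepsilon s\Big],$$
$$\ell_0=\Theta(s),\qquad\ell_{k+1}=(1-t_k)\ell_k+t_k\varphi_x(s)-q.$$
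By induction, $\ell_k\le C_1\varepsilon^{-a}$.

*Step 1 (Iteration).* Let $m^0$ and $m_*^0$ be the normalized restrictions of $\mathfrak m$ to $\Sigma\cap B(x,s)$ and $B(x,s)$. We construct measures $m^k$ on $\Sigma$ and $m_*^k\le m_*^0$, of equal mass, with
$$m^k\le e^{\ell_k}\mathfrak m,\qquad W_\infty(m^k,m_*^k)\le r_k.$$

Given $m^k$ and $m_*^k$, interpolate between them using (4.2) with $t=t_k$. The interpolant is within $2\varepsilon-3\eta$ of $m^k$ and within $r_k-2\varepsilon+3\eta$ of $m_*^k$. It is therefore concentrated on $U\cap B(x,4s)$. Apply Lemma 6.1 to it, and set $m^{k+1}=m'$. Let $m_*^{k+1}$ be the part of $m_*^k$ that is coupled to the retained mass $\tilde m$. The required bounds then hold at step $k+1$.

The total mass lost is at most $Ck_*e^{C_1\varepsilon^{-a}}\tau$, which is at most $\frac12$ for small $\varepsilon$. Since $m^{k_*}$ is concentrated on $\Sigma\cap B(x,4s)$, we get $\Theta(4s)\le\ell_{k_*}+\log2$.

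*Step 2 (Solving the recursion).* Let $\bar\ell=\varphi_x(s)-qs/\varepsilon$. Since $t_k\le\varepsilon/s$, we have $\ell_{k+1}-\bar\ell\le(1-t_k)(\ell_k-\bar\ell)$. Moreover,
$$\omega:=\prod_{k<k_*}(1-t_k)\le e^{-1/(30\vartheta)}\le\tfrac12\,4^{-a}.$$
Thus $\ell_{k_*}\le\omega\ell_0+(1-\omega)\bar\ell$, and
$$\Theta(4s)\le\tfrac12C_1(4s)^{-a}+(C_K+1)s^{-a}-\frac{qs}{2\varepsilon}.$$
The choice of $C_1$ completes the proof. ∎

**Proof of Theorem 2.9.** For (1), apply Lemma 6.1 to the normalized restriction of $\mathfrak m$ to $B(x,\varepsilon/2)$. For small $\varepsilon$, at least half of the mass reaches $\Sigma\cap B(x,4\varepsilon)$. Hence
$$\Theta(4\varepsilon)\le\varphi_x(\varepsilon/2)+\log2\le C_1(4\varepsilon)^{-a}.$$
Now apply Proposition 6.2 successively at the scales $s=4^j\varepsilon\le D/16$, $j\ge1$. The last scale exceeds $D/64$. Since $\Theta\ge0$, we find $\kappa D^2/\varepsilon\le CD^{-a}$, which proves (1).

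For (2), (4.4) and (6.1) show that two given sample points lie within $2\varepsilon$ of each other with probability at most $Ce^{-\varphi_0(2\varepsilon)/2}$. If $\log n\le c\varepsilon^{-a}$ with $c$ small, the whole sample is therefore $2\varepsilon$-separated with probability tending to $1$. In that case $\bigcup_{i_j=1}B(x_j,\varepsilon)$ has zero empirical risk, so every minimizer reproduces every training label.

For some $c>0$, the set $K\cap\{\operatorname{dist}(\cdot,\partial A_0)\ge c\}$ has positive measure. Both class densities are positive, so with probability tending to $1$ this set contains a sample point whose label disagrees with $A_0$. This proves (2). ∎

## Appendix A. Interpolation inequality

The finite-dimensional computation below is McCann's [18], in the form for general convex costs found in [7]. See also [11] for $W_p$-geodesics on Finsler manifolds and [1, Chapter 9] for Hilbert spaces. We include the proof because we need $W_\infty$ in an arbitrary separable Banach space.

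**Proof of Proposition 4.3.** We construct a coupling $\pi$ of $m_0,m_1$ concentrated on $\{\|y-z\|\le r\}$, such that the law $m_t$ of $(1-t)y+tz$ satisfies the density and entropy bounds. The two distance bounds are then immediate.

*Step 1 ($X=\mathbb R^k$ with the sup norm).* By Borell's theorem [4], $\mathfrak m$ has a density $e^{-V}$, with $V$ convex, on the affine hull of its support. We work in that affine space. For $j\in\mathbb N$, consider the cost $c(y-z)$, where
$$c(w)=|w|_2^2+j\sum_{i=1}^k(|w_i|-r)_+^4.$$
This function is $C^2$ and uniformly convex.

The measures $m_0,m_1$ are compactly supported and absolutely continuous. By the Gangbo–McCann theorem ([9]; see [23, Theorem 1.17]), the optimal coupling $\pi_j$ is unique and is induced by a map $T$ with $\nabla c(y-Ty)=\nabla\psi(y)$. Here $\psi$ is a $c$-concave potential, hence locally semiconcave. Exchanging the two measures shows that $T$ is injective on a set of full $m_0$-measure.

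At almost every $y$, Alexandrov's theorem gives a second differential of $\psi$, and $D^2\psi(y)\le Q:=D^2c(y-Ty)$. Thus $T$ has approximate differential $DT=Q^{-1}(Q-D^2\psi)$, whose eigenvalues are real and nonnegative. For $T_t=(1-t)\,\mathrm{id}+tT$, it follows that
$$\det DT_t\ge(\det DT)^t\qquad\text{and}\qquad\det DT_t>0.$$

The map $T_t$ is also injective on a set of full measure. Suppose $T_ty=T_ty'$, and put $w=y-Ty$ and $w'=y'-Ty'$. Then
$$y-Ty'=tw+(1-t)w',\qquad y'-Ty=(1-t)w+tw'.$$
Cyclical monotonicity and strict convexity of $c$ force $w=w'$, and so $y=y'$.

Let $u_0,u_1,u_t$ be the densities of $m_0$, $m_1$ and $(T_t)_\#m_0$ with respect to $\mathfrak m$. By the area formula [1, Lemma 5.5.3], for $m_0$-almost every $y$,
$$u_t(T_ty)\,e^{-V(T_ty)}\det DT_t=u_0(y)\,e^{-V(y)}=u_1(Ty)\,e^{-V(Ty)}\det DT.$$
Convexity of $V$ now gives $u_t(T_ty)\le u_0(y)^{1-t}u_1(Ty)^t$. This is the density bound, and integrating its logarithm against $m_0$ gives the entropy bound.

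Since $W_\infty(m_0,m_1)\le r$, the optimal costs stay bounded as $j\to\infty$. Any weak limit of the $\pi_j$ is therefore concentrated on $\{|y-z|_\infty\le r\}$. The density bound passes to the limit, and so does the entropy bound by lower semicontinuity.

*Step 2 (General $X$).* Choose $\xi_1,\xi_2,\ldots\in X^*$ with $\|y\|=\sup_i|\xi_i(y)|$, and let $P_k=(\xi_1,\dots,\xi_k)$. The measure $(P_k)_\#\mathfrak m$ is log-concave. Projection preserves density bounds and does not increase relative entropy.

Apply Step 1 to $(P_k)_\#m_0$ and $(P_k)_\#m_1$. By disintegration, lift the resulting coupling to a coupling $\pi^k$ of $m_0,m_1$. The $\pi^k$ have fixed marginals, so a subsequence converges weakly to a coupling $\pi$.

Fix $l$. For $k\ge l$, the coupling $\pi^k$ is concentrated on $\{|P_l(y-z)|_\infty\le r\}$, and the image of its interpolant under $P_l$ satisfies both bounds relative to $(P_l)_\#\mathfrak m$. These properties pass to $\pi$. In particular, $\|y-z\|\le r$ holds $\pi$-almost everywhere.

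Finally, the densities of $m_t$ with respect to $\mathfrak m$ on the $\sigma$-algebras generated by the $P_l$ form a martingale bounded by $M_0^{1-t}M_1^t$. The $\xi_i$ generate the Borel $\sigma$-algebra, so this martingale converges to $dm_t/d\mathfrak m$. This proves the density bound, and (4.3) follows by dominated convergence. ∎
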